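# An Unconditional Curse of Dimensionality for Minimax Control of Invertible, Controllable Plants

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the worst-case time needed to solve constrained minimum time problems in the minimax sense for a fixed discrete-time plant with $n$ states. An instance lists finitely many inputs, each admissible on a box, finitely many disturbance values, target boxes, an initial state and a robustness margin $\rho$. If the plant is Lipschitz and can be evaluated efficiently, the symbolic method of Reissig and Rungger takes time $\rho^{-n}$ times a polynomial in the length of the instance. We prove that this exponent is optimal among deterministic random-access algorithms for *every* linear plant that is controllable, has an invertible system matrix and has a non-zero disturbance matrix. Each such algorithm needs $\rho^{-n+o(1)}$ steps on some instances whose length is polynomial in $\log(1/\rho)$ and which have two disturbance values. This holds even if the instance is promised to be solvable with margin $\rho$ and only one feasible input is requested. For every $C^2$ plant with such a linearization at an equilibrium, we obtain the lower bound $\rho^{-n/2+o(1)}$. The results use no unproved complexity hypothesis, and they apply to methods that do not discretize.

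## I. Introduction

This paper asks whether the cost of symbolic controller synthesis is due to the method or to the problem it solves. We consider plants
$$x(t+1)=f(x(t),u(t),w(t)),\tag{1}$$
with state $x(t)\in\mathbb R^n$, input $u(t)$ and disturbance $w(t)$. A controller has to force the state into a target set in minimum worst-case time, subject to hard state and input constraints.

Reissig and Rungger [1] solve such problems by passing to a finite abstraction, to which they apply a Dijkstra-like algorithm. They prove convergence as the conservatism $\rho$ of the abstraction tends to zero. A uniform abstraction has about $\rho^{-n}$ cells, which is the curse of dimensionality [2]. They observe that all discretization-based methods share this difficulty, and they name computational efficiency as the next task [1, Secs. VII-C, IX].

One may hope that some other method gives the same guarantee faster, at least if the plant is linear, stable or decoupled, or if only one initial state matters. For the deterministic algorithms and the linear plants specified below, we show that in the worst case no method improves the exponent $n$.

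*Outline of the Approach.* The algorithm of [1] contains the linear-time solution of Horn formulas [3] as a special case. We reverse this connection. First, a computation of $2^d$ steps is expressed by a short list of Horn rules acting on a register of only $d+2$ bits. Second, that register is stored in the digits of the state of the given plant. The dynamics keeps distorting these digits, so the controller has to rewrite them continually, and the disturbance can punish any false rewriting. Third, a given solver is confronted with an instance that simulates the solver itself. For linear plants, none of the steps loses a constant factor in the exponent.

*Related Work.* Completeness up to a robustness margin is a standard guarantee of abstraction-based synthesis [4]. Adaptive, sparse and non-uniform abstractions [5], [6], [7] can reduce its cost considerably on particular problems.

Chow and Tsitsiklis [8] prove tight lower bounds for discounted stochastic control in a model where Lipschitz data are accessible through an oracle. Such arguments do not apply if the algorithm is handed a short, complete description of the problem. Delimpaltadakis and Gleizer [9] bound the size of accurate abstractions of autonomous systems, which does not constrain other methods.

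Many explicitly given control problems are hard for complexity classes [10]. Closest to our setting, Reif and Tate [11] prove exponential-time hardness of a pursuit game among polyhedral obstacles. Alternation [12] also yields unconditional polynomial lower bounds for pebble games [13], [14], and such bounds have recently been obtained for Weisfeiler–Leman equivalence [15]. These results determine exponents at best up to a constant factor, and they concern particular games rather than an arbitrary given plant.

Two of our ideas have direct precedents. Heath, Kolesnikov and Ostrovsky [16] and Heath [17] simulate random access by cyclic circuits of nearly linear size, using memory that is read only once and online radix routing. Section IV adapts their idea so that each inference acts in place on one short register. Letting one player claim digits of a counter while the other may demand a destructive test is familiar from counter games, see e.g. [18]. Section V makes this possible under arbitrary invertible, controllable linear dynamics and persistent perturbations.

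*Summary of Contributions.* Let (1) be $C^2$ near an equilibrium at which its linearization is controllable, has an invertible system matrix and is affected by the disturbance.

Firstly, if the plant is linear, every deterministic algorithm needs $\rho^{-n+o(1)}$ steps in the worst case to decide solvability up to the margin $\rho$, or to find one feasible input. For nonlinear plants the bound is $\rho^{-n/2+o(1)}$ (Theorem VI.1). The plant is arbitrary within this class, whereas the finite input set, the two disturbance values and the boxes are constructed for the purpose.

Secondly, for such linear plants with efficiently computable coefficients, the exponent is exactly $n$ and is attained by the method of [1] (Corollary VII.2).

Thirdly, for such linear plants with rational coefficients, a randomized or quantum solver with a smaller exponent would polynomially accelerate all long deterministic computations with short descriptions (Corollary VI.2).

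## II. Preliminaries

We write $[a;b]$ and $[a;b)$ for intervals of integers. All norms are infinity norms, and logarithms have base $2$. A *box* is a product of bounded open intervals with rational end points. Bit strings of a fixed length are identified with the integers they represent.

An *algorithm* is a deterministic random-access program. Its word length is polynomial in the length of its input, its instructions are computable in time polynomial in the word length, and each instruction counts as one step. This covers the usual word RAM and floating-point arithmetic of polynomial precision.

A *tree machine* [19] is a one-head Turing machine whose tape is the infinite binary tree. The head starts at the root. In each step the machine reads the current symbol and the type of the node (root, left child or right child). It then writes a symbol, changes its state and moves to a neighboring node. After reaching a verdict, it keeps moving forever in an accepting or in a rejecting state. Unless an input is mentioned, the tape is initially blank. A tree machine simulates each step of an algorithm in time polynomial in the input length (Lemma A.1).

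## III. A Family of Minimum Time Problems

### A. Problem definition

The map $f\colon\mathbb R^n\times\mathbb R^m\times\mathbb R^{m'}\to\mathbb R^n$ is fixed throughout. Algorithms, constants and polynomials may depend on it.

**Definition III.1.** An *instance* $I$ consists of

- a finite list of pairs $(X_i,u_i)$, where $X_i$ is a box and $u_i\in\mathbb Q^m$;
- a finite, non-empty set $W\subseteq\mathbb Q^{m'}$;
- a finite list of boxes, whose union $D$ is the target;
- an initial state $p\in\mathbb Q^n$;
- a positive integer $\kappa$, written in unary, which defines the *margin* $\rho=2^{-\kappa}$.

All boxes and vectors lie in the closed unit balls. The length of $I$ in bits is $|I|$. The input $u_i$ is *admissible* at the states in $X_i$.

Let $D_0=D$. Let $D_{T+1}$ consist of $D_T$ and of all states $x$ at which some admissible input $u$ satisfies $f(x,u,W)\subseteq D_T$. The *value function* is
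$$V(x)=\inf\{T\mid x\in D_T\},\qquad\inf\varnothing=\infty .$$
This is the minimum time problem of [1, Sec. III-B], with input constraints expressed by infinite running costs.

The *tightened* value function $V_\rho$ is defined in the same way, after moving every face of every box inward by $\rho$ and replacing $f(x,u,W)$ by its closed $\rho$-neighborhood. Clearly $V\le V_\rho$.

**Definition III.2.** We consider three tasks.

- *Evaluation:* return $v$ with $V(p)\le v\le V_\rho(p)$.
- *Decision:* given that either $V(p)=\infty$ or $V_\rho(p)<\infty$, tell which holds.
- *Control:* given that $p\notin D$ and $V_\rho(p)<\infty$, return an input $u$ admissible at $p$ such that $V$ is finite on $f(p,u,W)$.

The control task asks for neither optimality nor a certificate. Any method that synthesizes a correct controller whenever the problem is solvable with margin $\rho$ performs it, by evaluating that controller once.

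### B. Hypothesis on the plant

**(A1)** The map $f$ is $C^2$ near the origin, and $f(0,0,0)=0$. Its partial derivatives $A$, $B$ and $E$ at the origin with respect to $x$, $u$ and $w$ are such that $A$ is invertible, $(A,B)$ is controllable, and $E\ne0$.

We set $\omega=1$ if $f$ is linear, and $\omega=2$ otherwise. The matrices need not be rational.

## IV. Fixed-Point Representation of Computations

A *pattern* $\alpha$ prescribes the values of some of $s$ bits. A string $z\in\{0,1\}^s$ *matches* $\alpha$ if it has these values, and $z[\alpha]$ denotes $z$ overwritten by them.

**Definition IV.1.** A *Horn system* $\mathcal H$ of width $s$ consists of finitely many predicates, including a predicate $\top$, and a finite list of rules
$$q(z)\ \leftarrow\ z\text{ matches }\alpha,\quad q_0(z[\alpha_0]),\quad q_1(z[\alpha_1]),\tag{2}$$
where $q\neq\top$. The *derivable* atoms form the least set that contains every $\top(z)$ and is closed under the rules, for all $z\in\{0,1\}^s$. The rule (2) *fails at $z$* if $z$ does not match $\alpha$ or one of its two premises is not derivable. The description length of $\mathcal H$ is $|\mathcal H|$.

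Rules with fewer premises are obtained by using $\top$. The point of the next result is the coefficient $1$ of $d$ in the width.

**Theorem IV.2.** Given a tree machine $\mathcal T$ and $d\ge1$, one can compute, in time polynomial in $d$ and the size of $\mathcal T$, a Horn system of width $d+2$ with predicates $\mathsf{yes}$ and $\mathsf{no}$ having the following property. Exactly one of $\mathsf{yes}(0)$ and $\mathsf{no}(0)$ is derivable, and it is $\mathsf{yes}(0)$ iff $\mathcal T$ accepts in fewer than $2^d$ steps.

*Proof.* Throughout, $t\in[0;2^d)$ and $d'=d+1$.

*Step 1: Each record is consulted at most once.* Let the record $r_t$ contain

- the time $t$, the state of $\mathcal T$, and a bit telling whether that state is accepting;
- the symbol under the head and the type of the current node;
- for each neighboring node, the last time before $t$ at which it was visited, if any.

Let $y$ be the node visited at time $t+1$. Define $a_t$ as the time of the previous visit to $y$, and as $2^d+t$ if there was none. For $a\in[2^d;2^{d'})$, let $r_a$ be a fixed blank record.

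The number $a_t$ is determined by $r_t$, and either $a_t<t$ or $a_t\ge2^d$. The map $t\mapsto a_t$ is injective. Indeed, if $a_t<2^d$, then $t+1$ is the first return to the node occupied at time $a_t$.

Moreover, $r_{t+1}$ is determined by $r_t$ and $r_{a_t}$. This is clear on a first visit to $y$. Otherwise, the symbol at $y$ is the one written at time $a_t$. Since then, the head has stayed in a single component of the tree with $y$ removed. So the neighbor just left was last visited at time $t$, and the entries for the other neighbors are those of $r_{a_t}$.

Both $a_t$ and $r_{t+1}$ are computed from these records by Boolean circuits that can be constructed in polynomial time.

*Step 2: Routing from $t$ to $a_t$.* For $i\in[0;d']$, let $\pi_i(t)$ consist of the $i$ leading bits of the $d'$-bit number $a_t$, and let
$$k_i(t)=\#\{t'<t\mid\pi_i(t')=\pi_i(t)\}.$$
By injectivity, $k_i(t)$ can be written with $d'-i$ bits. Define strings of length $d+2$ by concatenation:
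$$z_i(t)=0\cdot\pi_i(t)\cdot k_i(t),$$
$$z_{i,j}(t)=c\cdot\pi_i(t)\cdot(\text{leading }d'-i-j\text{ bits of }k_i(t))\cdot(\text{trailing }j\text{ bits of }k_{i+1}(t)).$$
In the second line, $i<d'$, $j\in[0;d'-i)$, and $c$ is the $(i+1)$st bit of $a_t$. Order these *stages* as
$$0,\ (0,0),\dots,(0,d'-1),\ 1,\ (1,0),\dots,\ d'.$$
The first string represents $t$ and the last represents $a_t$. Strings of consecutive stages differ in at most two positions, and these positions depend only on the stage.

For each stage $\nu$, the map $t\mapsto z_\nu(t)$ is injective. This is obvious for $\nu=i$. If $z_{i,j}(t')=z_{i,j}(t)$ and $t'<t$, then $\pi_{i+1}(t')=\pi_{i+1}(t)$, and hence
$$0<k_{i+1}(t)-k_{i+1}(t')\le k_i(t)-k_i(t')<2^j .$$
This contradicts the equality of the trailing $j$ bits.

The counters obey a recursion. If $k_i(t)=0$, then $k_{i+1}(t)=0$. Otherwise let $t'<t$ be the time with $z_i(t')=z_i(t)-1$. Then
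$$k_{i+1}(t)=\begin{cases}k_{i+1}(t')+1,&\text{if }\pi_{i+1}(t')=\pi_{i+1}(t),\\ k_i(t')-k_{i+1}(t'),&\text{otherwise.}\end{cases}\tag{3}$$

*Step 3: Tables and clauses.* Define tables indexed by $\{0,1\}^{d+2}$ by
$$\mathrm{Rec}(a)=r_a,\qquad \mathrm{Ans}_\nu(z_\nu(t))=r_{a_t},$$
$$\mathrm{Req}_i(z_i(t))=(a_t,k_i(t)),\qquad \mathrm{Req}_{i,j}(z_{i,j}(t))=(a_t,k_i(t),k_{i+1}(t)).$$
They are well defined by Step 2. These *occupied* entries are encoded with a leading bit $1$, and all other entries are zero strings.

A *clause* is a true statement of the following form: if $z$ matches $\alpha$ and the entries $T_0(z[\alpha_0])$ and $T_1(z[\alpha_1])$ pass a given test, then $T(z)$ is a given function of these entries. Here $T,T_0,T_1$ are tables, and the test and the function are circuits. A clause may use fewer than two entries. Each test below includes that the entries used are occupied. Decrementing a non-zero field of $z$ is an overwriting once the position of its last $1$ is fixed, so it takes at most $d'$ clauses.

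Polynomially many clauses of polynomial size express the following facts.

1. The entry $\mathrm{Rec}(0)$ and the blank records are given constants.
2. For $z<2^d$, the entry $\mathrm{Req}_0(z)$ is a function of $\mathrm{Rec}(z)$.
3. Let $\nu'$ follow $\nu$. An occupied entry of $\mathrm{Req}_\nu$ determines the next string $z_{\nu'}(t)$. We use one clause for each choice of old and new values at the changing positions. Its pattern fixes the new values, its overwriting restores the old ones, and its test checks that the entry of $\mathrm{Req}_\nu$ found there prescribes the new ones. That entry determines $\mathrm{Req}_{\nu'}(z)$, unless $\nu'=(i,0)$ and the counter field of $z$ is non-zero. In that case we apply (3). The required second entry is that of $\mathrm{Req}_{i,0}$ at $z$ with its counter field decremented and its first bit set to $0$ or to $1$, with separate clauses for the two values.
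4. An occupied entry $\mathrm{Req}_\nu(z)$ prescribes the overwriting $\alpha_1$ that leads to the next stage, and then $\mathrm{Ans}_\nu(z)=\mathrm{Ans}_{\nu'}(z[\alpha_1])$. If $\mathrm{Req}_{d'}(z)$ is occupied, then $\mathrm{Ans}_{d'}(z)=\mathrm{Rec}(z)$.
5. For $0<z<2^d$, the entry $\mathrm{Rec}(z)$ is a function of $\mathrm{Rec}(z-1)$ and $\mathrm{Ans}_0(z-1)$.

*Step 4: Rules.* For every table $T$, position $k$ and bit $b$, introduce a predicate meaning "bit $k$ of $T(z)$ equals $b$". For every clause, wire of its circuits and bit $b$, introduce a predicate meaning "this wire carries $b$ when the circuits are fed $T_0(z[\alpha_0])$ and $T_1(z[\alpha_1])$".

Rules of the form (2) copy table bits to input wires and implement each row of the truth table of each binary gate. Further rules conclude a bit of $T(z)$ from the pattern $\alpha$, the success of the test, and the corresponding output wire.

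All rules preserve truth, so only true atoms are derivable. Call an entry *known* if all true atoms about its bits are derivable. A clause that applies to known entries makes its conclusion known.

By fact 1, $\mathrm{Rec}(0)$ is known. Suppose that the records up to time $t$ and the requests of all earlier times are known. Facts 2 and 3 make the requests of time $t$ known, stage by stage. The entry $\mathrm{Rec}(a_t)$ is known, so fact 4 makes the answers known in the reverse order. Fact 5 then gives $\mathrm{Rec}(t+1)$ if $t+1<2^d$.

Thus $\mathrm{Rec}(2^d-1)$ is known. Two final rules, which overwrite $z$ by $2^d-1$, derive $\mathsf{yes}$ or $\mathsf{no}$ from its acceptance bit. ∎

## V. Embedding Horn Systems into a Given Plant

### A. An auxiliary game

Fix an invertible $n\times n$ matrix $M$ and a power of two $L\ge2$ with $\|M\|,\|M^{-1}\|\le L$. Let $\mathcal H$ have width $ngJ$, where $g,J\ge1$. We regard its register as a sequence of $J$ *digits*,
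$$z=(\gamma_1,\dots,\gamma_J)\in\Gamma^J,\qquad\Gamma=[0;2^g)^n .$$
Define
$$\beta=2^{-g},\quad h=\tfrac12\beta L^{-2J},\quad\sigma=h\beta^JL^{-J},\quad\theta=\frac{\sigma}{4L},\quad\delta=\frac{\theta}{16L^{2J+1}} .$$
Note that
$$\log(1/\delta)=gJ+g+O(J).\tag{4}$$

A *layout* is a tuple $C=(C_1,\dots,C_J)$ of matrices. It encodes $z$ as $Cz=\sum_iC_i\gamma_i$. For $t\in[0;J]$, put
$$C^t_i=\begin{cases}\beta^iM^t,&i\le J-t,\\ h\beta^iM^{t-J},&i>J-t,\end{cases}\qquad C^{J+t}_i=\begin{cases}\beta^iM^{t-J},&i\le t,\\ h\beta^iM^{t},&i>t.\end{cases}$$
The two definitions of $C^J$ agree, $C^{2J}=C^0$, and $\|C^tz\|\le L^J$ for all $t\in[0;2J]$.

For $t\in[1;2J]$, let $j(t)=J+1-t$ if $t\le J$, and $j(t)=t-J$ otherwise. Then
$$C^t_i=MC^{t-1}_i\quad\text{for all }i\ne j(t).\tag{5}$$
So only one digit has to be rewritten at each step. The first sweep moves the digits down by the factor $h$, and the second moves them back. The gap created by $h$ keeps old and new digits apart:

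**Lemma V.1.** Let $t\in[1;2J]$ and $j=j(t)$. If $\Delta_0,\dots,\Delta_J\in\Gamma-\Gamma$ are not all zero, then
$$\Big\|MC^{t-1}_j\Delta_0+\sum_{i=1}^JC^t_i\Delta_i\Big\|\ge\sigma .$$

*Proof.* In both sweeps the vector has the form $M^ay+hM^{a'}y'$, where $|a|,|a'|\le J$,
$$y=\sum_{i\le j}\beta^i\Delta'_i,\qquad y'=\sum_{i\ge j}\beta^i\Delta''_i,$$
and the $J+1$ coefficients are the given vectors. By uniqueness of expansions in base $2^g$, the vectors $y$ and $y'$ are not both zero.

If $y\neq0$, then $\|y\|\ge\beta^j$, while $\|y'\|\le\beta^{j-1}$. The norm is then at least
$$L^{-J}\beta^j-hL^J\beta^{j-1}=\tfrac12L^{-J}\beta^j\ge\sigma .$$
If $y=0$, the norm is at least $hL^{-J}\beta^J=\sigma$. ∎

We now define a game. A position consists of a *mode*, taken from a finite set, and a vector $\xi\in\mathbb R^n$. The player selects a *move* available in the current mode. The move specifies a vector $v$, a correction $\zeta$, and at most three successor modes. The opponent selects one of these modes, and then
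$$\xi^+=M\xi+v+\zeta+e,\qquad\|e\|\le\delta .\tag{6}$$
Neither side controls $e$. Every move is available with every correction $\zeta\in\delta\mathbb Z^n$ satisfying $\|\zeta\|\le2L\delta$. There are two kinds of moves.

*Audits.* An audit for a layout $C$ consists of $J$ moves. In the $j$th move, the player names any $\hat\gamma_j\in\Gamma$, and $v=-M^jC_j\hat\gamma_j$. The opponent has no choice. The audit finishes in the mode $\mathsf{end}$, which has no moves.

*Transfers.* Every predicate is a mode, and $\top$ is the start of the audit for $C^0$. In any other mode $q$, the player begins a rule (2) for $q$, which takes $2J$ moves. In move $t$, with $j=j(t)$, the player *claims* a digit $\hat\gamma\in\Gamma$, and
$$v=C^t_j\gamma'-MC^{t-1}_j\hat\gamma .$$
For $t\le J$, the claim must agree with $\alpha$ on digit $j$, and $\gamma'=\hat\gamma$. After move $J$ the opponent selects a premise $b\in\{0,1\}$. For $t>J$, the claim is unrestricted, and $\gamma'$ is $\hat\gamma$ overwritten by the part of $\alpha_b$ that concerns digit $j$. After move $2J$ the mode is $q_b$. After any move $t$, the opponent may instead start the audit for $C^t$.

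The modes record only the predicate or rule, the premise and the step counters. Hence the number of moves is polynomial in $|\mathcal H|$, $J$ and $2^g$.

**Proposition V.2.** Let the game start at $\xi=0$ in the mode of a predicate $q\ne\top$. The following holds for all perturbations $e$.

(i) If $q(0)$ is derivable, the player can reach $\mathsf{end}$ with $\|\xi\|\le2\delta$ in a uniformly bounded number of moves.

(ii) If the first move begins a rule that fails at $0$, the opponent can ensure that $\|\xi\|\ge20\delta$ if $\mathsf{end}$ is ever reached.

Under either strategy, $\|\xi\|$ and $\|v+\zeta\|$ never exceed $R_0=8L^{2J+1}$.

*Proof.* Suppose that $\xi=C^{t-1}z+\varepsilon$ before transfer $t$. Let $z'$ be $z$ with its digit $j=j(t)$ replaced by $\gamma'$. By (5),
$$\xi^\circ:=M\xi+v+\zeta=C^tz'+MC^{t-1}_j(\gamma_j-\hat\gamma)+(M\varepsilon+\zeta).\tag{7}$$
An audit for $C$ that starts at $\xi$, and in which the digits $\hat z$ are named, finishes at
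$$M^J(\xi-C\hat z)+\sum_{j=1}^JM^{J-j}(\zeta_j+e_j).\tag{8}$$

(i) The player follows derivations of minimal height and always names the true digits. If the deviation $\varepsilon$ from the unperturbed, uncorrected play satisfies $\|\varepsilon\|\le2\delta$, some correction gives $\|M\varepsilon+\zeta\|\le\delta$. The bound $2\delta$ is therefore maintained, during transfers and audits alike.

Each completed rule lowers the height of the current atom. So an audit starts after a bounded number of moves, and its unperturbed end point is $0$.

(ii) Until starting an audit, the opponent maintains a register $z$ with $\|\xi-Cz\|\le2\theta$ for the current layout $C$. In (7) we then have $\|M\varepsilon+\zeta\|\le3L\theta$.

If the claim is true and $\|\xi^\circ-C^tz'\|\le\theta$, the opponent continues with $z'$. This preserves the invariant, as $\delta\le\theta$. If all claims of the first sweep were true, then $z$ matches $\alpha$. As the rule fails at $z$, some premise is not derivable, and the opponent selects it. That premise is not $\top$, and every rule for it fails again. So no audit occurs as long as the opponent continues.

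In all other cases the opponent starts the audit. Then
$$\|\xi^\circ-C^t\hat z\|>\theta\quad\text{for all }\hat z\in\Gamma^J .$$
Indeed, if the claim was false or $\hat z\ne z'$, then (7) and Lemma V.1 give the lower bound $\sigma-3L\theta=L\theta$. In the remaining case the inequality is the reason for the audit.

The audit thus starts at distance at least $\theta/2$ from every $C^t\hat z$. By (8), its end point has norm at least
$$\tfrac12L^{-J}\theta-3L^{J+1}\delta=5L^{J+1}\delta\ge20\delta .$$

Finally, $\|v\|\le2L^J$ for transfers, and $\|v\|\le L^{2J}$ for audits. We have $\|\xi\|\le2L^J$ before a transfer and $\|\xi\|\le4L^{J+1}$ after it. The analogue of (8) for partial audits gives the bound $R_0$. ∎

### B. Realization by the plant

It remains to encode the modes in the state, and to realize the moves through the actual input and disturbance channels.

**Theorem V.3.** Assume (A1). There is a constant $c\ge1$ with the following property. Let $\mathcal H$ have width $ngJ$, let $q\ne\top$ be a predicate, and let
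$$\kappa\ge\omega\big(gJ+c(J+g+\log|\mathcal H|)\big).\tag{9}$$
Then there is an instance with margin $\rho=2^{-\kappa}$, initial state $0\notin D$ and two disturbance values such that:

(i) If $q(0)$ is derivable, then $V_\rho(0)<\infty$.

(ii) Every input $u$ admissible at $0$ is tagged with a rule for $q$. If that rule fails at $0$, then $V(f(0,u,w))=\infty$ for some $w\in W$. In particular, $V(0)=\infty$ if $q(0)$ is not derivable.

The instance and the tags are computable in time polynomial in $\kappa$, $|\mathcal H|$ and $2^g$, given $O(\kappa)$ binary digits of finitely many real numbers that depend only on $f$.

*Proof.* We first treat the linearization, in unscaled variables.

*Step 1: Moves.* Let $\tau=n+1$, and consider the game for $M=A^\tau$. Each move will take $\tau$ time steps. By controllability there are vectors $d_0,\dots,d_{\tau-1}$, given by fixed linear functions of $v+\zeta$, such that
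$$\sum_{i=0}^{\tau-1}A^{\tau-1-i}Bd_i=v+\zeta .\tag{10}$$
The disturbance supplies one bit per time step. As $\tau\ge2$, a surjection from $\{0,1\}^\tau$ onto the successor modes of the move lets these bits select a successor.

A *label* consists of a move, a phase $i\in[0;\tau)$, and the $i$ disturbance bits that have occurred in this move. A label and the next bit determine the *allowed* next labels. If $i<\tau-1$, the only one is the next phase of the same move, with the bit appended. Otherwise they are the phase-$0$ labels of all moves available in the selected mode.

Number the labels $1,\dots,\ell$. Add a label $0$, after which the phase-$0$ labels of the moves in mode $q$ are allowed. We have $\log(\ell+1)=O(g+\log J+\log|\mathcal H|)$.

*Step 2: Storing labels.* Heymann's lemma [20] states that for a controllable pair $(A,B)$ and $b=Bb_0\ne0$, there is a matrix $K$ for which $(A+BK,b)$ is controllable. By single-input pole placement, we may assume in addition that $N=A+BK$ is nilpotent. Then $b,Nb,\dots,N^{n-1}b$ is a basis.

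Pick a coordinate vector $\bar w$ with $\bar e=E\bar w\neq0$. Let $\bar e_0,\dots,\bar e_{n-1}$ be the coordinates of $\bar e$ in that basis, and fix $\Lambda>2\sum_i|\bar e_i|$. Let $\mathcal M$ be the set of all points
$$\mu=\sum_{i=0}^{n-1}N^i(\Lambda a_ib+w_i\bar e),\qquad a_i\in[0;\ell],\quad w_i\in\{0,1\}.$$

The $i$th coordinate of $\mu$ is $\Lambda a_i+\sum_{j\le i}\bar e_{i-j}w_j$. So $\mu$ determines every $a_i$. It also determines $w_0$, through the first index $i$ with $\bar e_i\ne0$. The labels allowed at $\mu$ are defined to be those allowed after $(a_0,w_0)$.

Differences of points of $\mathcal M$ lie in a fixed finite union of translates of a fixed lattice. Hence distinct points are at distance at least $c_0>0$, where $c_0$ depends only on $f$.

*Step 3: Constraints.* Let $S$ be a power of two, to be fixed shortly, and let $W=\{0,S\bar w\}$. For $\mu\in\mathcal M$, let $X_\mu$ be the open cube of radius $c_0S/3$ about $S\mu$. These cubes are disjoint. For every label $a$ allowed at $\mu$, list the pair
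$$\big(X_\mu,\ S(K\mu+\Lambda ab_0)+d_i\big),$$
where $i$ is the phase of $a$ and $d_i$ belongs to its move. If $(a_0,w_0)$ completes a move and selects $\mathsf{end}$, add the open cube of radius $10\delta$ about $S\mu$ to the target.

Under the listed input and the disturbance $wS\bar w$, where $w\in\{0,1\}$, the linearization maps $S\mu+\xi$ to
$$S(N\mu+\Lambda ab+w\bar e)+(A\xi+Bd_i).\tag{11}$$
The first bracket is a point of $\mathcal M$ that stores $a$ and $w$.

Now allow an arbitrary additive error of norm at most $3c_1\delta$ at each time step, and count it as part of $\xi$. Choose the constant $c_1>0$ such that $3c_1\sum_{i<\tau}\|A^i\|\le1$. By (10) and (11), over one move $\xi$ obeys (6).

Under either strategy of Proposition V.2, $\|\xi\|=O(R_0)$ at all intermediate times as well. Choose $S=O(R_0)$ so large that $\|\xi\|+12\delta<c_0S/3$ on all such plays. Then the state always lies in its own cube $X_\mu$ and in no other. The admissible inputs therefore correspond exactly to the allowed labels, and the target can be entered only in the mode $\mathsf{end}$.

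The controller can read $\xi$ off the state and follow strategy (i). The disturbance can follow strategy (ii), because that strategy does not use the current perturbation, and the move is fixed by its first input. Tag each input admissible at $0$ with the rule that its move begins. The end points have norm at most $2\delta$ in case (i) and at least $20\delta$ in case (ii). Thus both conclusions hold for all errors of the stated size. They persist if the faces of all cubes are displaced by at most $2\delta$.

*Step 4: Scaling.* All boxes, inputs and disturbances lie in balls of radius $R=O((\ell+1)S)$. Multiply them by a power of two $\lambda\le1/(2R)$. In unscaled variables, the actual problem differs from the one above by three errors per time step.

- The inputs and the boxes have to be rounded to rational data. We do this so accurately that the effect is at most $c_1\delta$.
- The Taylor remainder of $f$ contributes $O(\lambda R^2)$, and nothing if $f$ is linear. It is at most $c_1\delta$ for a suitable $\lambda$ of order $1/R$ in the linear case, and of order $\delta/R^2$ otherwise.
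- The margin contributes $\rho/\lambda$, which is at most $c_1\delta$ if $\rho\le c_1\lambda\delta$.

By (4) and the bounds on $R$ and $\ell$,
$$\log\frac1{c_1\lambda\delta}=\omega gJ+O(J+g+\log|\mathcal H|).$$
So (9) implies $\rho\le c_1\lambda\delta$ if $c$ is large enough.

The set $\mathcal M$ has at most $(2\ell+2)^n$ points. Each number to be rounded is obtained by polynomially many additions and multiplications from finitely many constants of the plant. It has degree $O(J)$ in these constants, and all intermediate values are bounded by $2^{O(\kappa)}$. Hence $O(\kappa)$ digits suffice, and the time bound follows. ∎

## VI. Main Results

### A. The lower bound

**Theorem VI.1.** Assume (A1), and let $\omega=1$ if $f$ is linear and $\omega=2$ otherwise. There is a constant $C$ such that the following holds for every deterministic algorithm that performs one of the tasks in Definition III.2.

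For every sufficiently large $\kappa$ there is an instance with margin $\rho=2^{-\kappa}$ on which the algorithm takes at least
$$\rho^{-n/\omega+C/\log\kappa}$$
steps. The instance satisfies the promise of the task, has two disturbance values, and has length polynomial in $\kappa$.

*Proof.* Evaluation solves the decision task, so it suffices to treat decision and control. With $c$ from Theorem V.3, set
$$g=\lceil\log\kappa\rceil,\qquad J=\Big\lfloor\frac{\kappa}{\omega(g+2c)}\Big\rfloor,\qquad d=ngJ-2 .$$
Let the string $y$ contain $\kappa$ in unary and the digits required in Theorem V.3. It has length $O(\kappa)$.

For a tree machine $\mathcal T$, form the Horn system of Theorem IV.2. For the decision task, let $q=\mathsf{yes}$. For the control task, add a predicate $q$ with the two rules $q(z)\leftarrow\mathsf{yes}(z)$ and $q(z)\leftarrow\mathsf{no}(z)$. Let $I(\mathcal T)$ be the instance given by Theorem V.3.

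If the size of $\mathcal T$ is bounded by a fixed polynomial in $\kappa$, then $g+\log|\mathcal H|=O(\log\kappa)=o(J)$. So (9) holds for large $\kappa$. Since $2^g\le2\kappa$, the instance is computed in time polynomial in $\kappa$. It satisfies the promise of the task whatever $\mathcal T$ does. In the case of the control task, this is because $q(0)$ is always derivable.

Consider the following fixed tree machine $\mathcal D$. Its input is a pair $(x,y)$, where $x$ describes a tree machine.

1. It constructs the machine $\mathcal T_{x,y}$ that writes $(x,y)$ on the blank tape and then runs $x$.
2. It computes $I(\mathcal T_{x,y})$ and simulates the given algorithm on this instance.
3. For the decision task, it accepts iff the answer is "$V(0)=\infty$". For the control task, it accepts iff the returned input is tagged with the rule $q\leftarrow\mathsf{no}$.

Let $x$ describe $\mathcal D$, and put $\mathcal T=\mathcal T_{x,y}$. This machine has size polynomial in $\kappa$ and runs the algorithm on $I(\mathcal T)$. If the algorithm takes $T$ steps on that instance, Lemma A.1 shows that $\mathcal T$ reaches its verdict within $(T+1)P(\kappa)$ steps, for some polynomial $P$.

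Suppose that $(T+1)P(\kappa)<2^d$.

If $\mathcal T$ accepts, then $\mathsf{yes}(0)$ is derivable and $\mathsf{no}(0)$ is not. The algorithm has then declared an instance with $V_\rho(0)<\infty$ unsolvable, or has returned an input tagged with a failing rule.

If $\mathcal T$ rejects, then $\mathsf{yes}(0)$ is not derivable. The algorithm has then declared an instance with $V(0)=\infty$ solvable, or has returned an input that is inadmissible or tagged with the failing rule $q\leftarrow\mathsf{yes}$.

By Theorem V.3, each case contradicts correctness. Hence $T+1\ge2^d/P(\kappa)$. Finally,
$$d\ge\frac{n\kappa}{\omega}\Big(1-\frac{2c}{g}\Big)-ng-2,$$
which gives the assertion. ∎

The algorithm may be tailored to the plant, and it receives the whole instance. The bound holds at every sufficiently small margin $2^{-\kappa}$, and not merely along a subsequence.

### B. Randomized and quantum solvers

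The diagonal argument needs determinism, but the reduction does not.

**Corollary VI.2.** Let $f$ be linear with rational coefficients and satisfy (A1), and let $0<\eta<n$. Suppose that a bounded-error randomized (or quantum) algorithm performs the decision task in time $\rho^{-(n-\eta)}|I|^{O(1)}$. Then an algorithm of the same kind decides, in time $2^{(1-\eta/n+o(1))d}$, whether a given tree machine of size polynomial in $d$ accepts in fewer than $2^d$ steps.

*Proof.* Choose $\kappa=(1+o(1))d/n$ such that $g$ and $J$ from the preceding proof satisfy $ngJ\ge d+2$. Pad the system of Theorem IV.2 with unused bits, and apply Theorem V.3 with $q=\mathsf{yes}$. All constants of the plant can be chosen rational, so the reduction takes time polynomial in $d$. Then apply the solver. ∎

## VII. Algorithmic Solution

We now verify that the method of [1] gives a matching upper bound.

**(A2)** On the closed unit ball, $f$ is Lipschitz. At rational arguments it can be evaluated to accuracy $2^{-k}$ in time polynomial in $k$ and the length of the argument.

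We use the following result [1, Sec. VII-B]. For a finite problem with running costs in $\{1,\infty\}$ and terminal costs in $\{0,\infty\}$, the value function and an optimal static controller can be computed in time linear in the number of transitions.

**Proposition VII.1.** Under (A2), all three tasks can be performed in $\rho^{-n}|I|^{O(1)}$ steps.

*Proof.* Let $L_f$ be a Lipschitz constant, and let $\eta$ be the largest power of two with $(2L_f+2)\eta\le\rho$. Cover $[-1,1]^n$ by the closed cells of a grid of width $\eta$. Add the closure of the complement as one absorbing cell with infinite costs.

A cell is a target cell if it lies in a target box. The input $u_i$ is admissible on a cell if the cell lies in $X_i$. For each $w\in W$, evaluate $f(\cdot,u_i,w)$ at the center of the cell to accuracy $\eta$. Take as successors all cells within distance $(L_f+1)\eta$ of one of the results. This abstraction is built and solved in the stated time. Let $\bar V$ be its value function.

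Let $x$ lie in a cell $\Omega$ on which $u_i$ is admissible. Every cell containing a point of $f(x,u_i,W)$ is a successor, and every successor contains a point within $\rho$ of $f(x,u_i,W)$. Moreover, a cell that meets a tightened box lies in the original box. Induction on the number of steps therefore gives
$$V(x)\le\bar V(\Omega)\le V_\rho(x)\qquad\text{whenever }x\in\Omega .$$
Take a cell containing $p$. Its value solves the first two tasks, and its optimal input solves the third. ∎

Define the *exponent* of a task as the infimum of all $a$ for which some deterministic algorithm performs it in $\rho^{-a}|I|^{O(1)}$ steps. The instances in Theorem VI.1 have length $\rho^{-o(1)}$, so we obtain:

**Corollary VII.2.** Assume (A1) and (A2). The exponent of each of the three tasks lies in $[n/2,n]$. If $f$ is linear, it equals $n$ and is attained by uniform abstractions.

## VIII. Illustrative Examples

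### A. Stable, decoupled dynamics

The plant $x^+=x/2+u+w$ in $\mathbb R^n$ is contractive, monotone and decoupled. It satisfies (A1) and (A2), so its exponent is $n$. These properties of the dynamics therefore do not lower the exponent unless the instances are restricted as well.

### B. Sampled integrators and the pendulum

Consider $y^{(n)}=u+w$, with $u$ and $w$ held constant over sampling periods of rational length. The sampled plant is rational, invertible and controllable, so its exponent is $n$. For the double integrator, every deterministic solver needs $\rho^{-2+o(1)}$ steps on some instances of polylogarithmic length.

Next consider the inverted pendulum of [1, Sec. VIII-B], again with input and disturbance held constant. Its linearization at the upright position is controllable and has distinct real eigenvalues, so sampling preserves controllability. Hence (A1) holds, and we obtain the lower bound $\rho^{-1+o(1)}$. This concerns the worst case over our instances, not the particular instance solved in [1].

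### C. The role of the hypothesis

Invertibility cannot simply be dropped. Let $f$ be linear and rational with $A$ nilpotent. After $n$ steps the state depends only on the last $n$ inputs and disturbances. Only $|I|^{O(1)}$ states are reachable, and the problem can be solved exactly in polynomial time.

The disturbance cannot be dropped without separating complexity classes. Let $f$ be linear and rational with $\|A\|<1$ and $E=0$. One can guess the inputs one at a time, track the state to accuracy $\rho/4$ in polynomial space, and test the constraints tightened by $\rho/2$. This performs the decision task in $\mathrm{NPSPACE}=\mathrm{PSPACE}$. A superpolynomial lower bound would thus imply $\mathrm P\ne\mathrm{PSPACE}$.

## IX. Summary and Conclusions

For every controllable linear plant with an invertible system matrix and a non-zero disturbance matrix, the constrained minimum time problems of Definition III.1 require deterministic time $\rho^{-n+o(1)}$ in the worst case. If the coefficients can be computed efficiently, the symbolic method attains this exponent. At least half of the exponent is unavoidable for every $C^2$ plant with such a linearization.

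The hard instances have state-dependent input constraints, two-valued disturbances and very long entry times. The results therefore say nothing about short horizons, convex disturbance sets or typical instances. The exact exponent for a given nonlinear plant remains open, and for randomized solvers we have only the implication in Corollary VI.2.

## Appendix

**Lemma A.1.** For every algorithm there are a tree machine and a polynomial $P$ such that $T$ steps on an input $y$ are simulated in at most $(T+1)P(|y|)$ steps.

*Proof.* Let $k$ be the word length. The leftmost branch serves as an ordinary Turing tape. It holds the input and the registers, and instructions are evaluated on it in time polynomial in $k$ and $|y|$.

The word at address $a$ is stored in the right subtree, on a path of length $k$ below the node reached by following the $k$ bits of $a$. To access it, the head shuttles between the two regions. It marks the path to that node one bit at a time, copies the word one bit at a time, and erases the marks. This takes $O(k)$ round trips, each of polynomial length. ∎
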